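# The Critical Threshold of Sparse Diffusion Adaptation over Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the threshold of a sparse diffusion LMS algorithm must be for the network to perform as if it knew the support of the unknown vector. We study Di Lorenzo's two thresholded strategies for Gaussian Markov random field (GMRF) noise, with a garrote threshold $\gamma$ proportional to the step-size $\mu$. Each zero entry has an explicit critical threshold $\gamma_m$, which is the same whether sparsification precedes or follows combination. With $\alpha=(\gamma/\gamma_m)^2$, the steady-state mean-square error of that entry has order $\mu$ for $\alpha<1$, $\mu^{(1+\alpha)/2}$ for $1<\alpha<3$, and $\mu^2$ for $\alpha>3$, with logarithmic factors at the two boundaries. The excess error has a closed-form limit, which equals the oracle value exactly when every critical threshold is reached. The limiting learning curve is unaffected. The analysis allows colored regressors and makes no Gaussian approximation of the weight errors.

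**Index Terms:** Diffusion LMS, Gaussian Markov random fields, non-negative garrote, oracle performance, Lamperti problem.

## I. Introduction

We consider $N$ nodes that estimate a sparse vector $\theta_0\in\mathbb R^M$ from streaming measurements with spatially correlated noise. For GMRF noise, Di Lorenzo [1] built the precision matrix into the adapt-then-combine (ATC) diffusion strategy [2]. He then added a thresholding step, either after the combination step (ACS) or before it (ASC). For these two strategies, [1] gives a stability theorem and simulations, and it argues informally that ACS finds the zeros more reliably while ASC saves transmissions. This leaves a basic question. *At what threshold does the network start to find the zeros, and does the answer depend on the order of the steps?*

Existing analyses of sparse adaptive filters do not answer it. Regularized and proximal diffusion have dominance conditions and $O(\mu)$ error bounds [3], [4]. The closed-form analysis of $\ell_0$-LMS in [5] treats the weight errors as Gaussian. Oracle-type results are known for algorithms that threshold an accumulated gradient. The formula of Hu and Chklovskii [6] assumes that the zero entries mostly stay at zero, and Chao and Cheng [7] prove support recovery with a growing threshold and an orthogonal Hessian. ACS and ASC instead feed the thresholded vector back, and stochastic methods of that kind are known not to settle on the support [8].

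We focus on the non-negative garrote [9], [10], one of the rules proposed in [1]. Under repeated garrote steps, a zero entry behaves like a random walk with drift inversely proportional to its position. Such walks were classified by Lamperti [11]. Their stationary tails were found by Menshikov and Popov [12] and by Denisov, Korshunov and Wachtel [13], and Georgiou and Wade [14] treated walks with a finite hidden state. Kessler and Barkai [15] found three regimes for the growth in time of the second moment of the corresponding diffusion. Our exponents are steady-state counterparts of theirs, and our use of power test functions comes from this literature. Its theorems do not apply directly here: the confining force vanishes with $\mu$, colored regressors couple the entries, and the disagreement among nodes is unbounded and typically as large as the threshold.

The paper makes three contributions: (a) a proof that a threshold proportional to $\mu$ neither traps the nonzero entries nor changes the limiting learning curve; (b) the exact order, in every regime, of the error of a zero entry and of the probability that it is set to zero; (c) a closed-form limit for the excess error, with a necessary and sufficient condition for oracle performance. To our knowledge, (b) and (c) are new even for a single LMS filter.

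Section II presents the model, Section III the results, and Section IV an example. Section V concludes, and the appendices contain the proofs.

## II. Sparse Diffusion Strategies over Gaussian Markov Random Fields

At time $k$ the network observes
$$x[k]=U[k]\theta_0+v[k],$$
where row $i$ of $U[k]$ is the regressor of node $i$. Let $S$ be the support of $\theta_0$.

**Assumption 1 (Data).** *The pairs $(U[k],v[k])$ are i.i.d. in time. The noise is zero-mean Gaussian with precision matrix $B=\{b_{ij}\}\succ0$ and is independent of $U[k]$. The rows of $U[k]$ are independent and zero-mean, with covariances $R_{u,i}\succ0$ and finite moments of all orders.*

**Assumption 2 (Network).** *The matrices $Q$ and $W$ are non-negative with positive diagonals, $Q\mathbf 1=\mathbf 1$, $W^T\mathbf 1=\mathbf 1$, and $W$ is irreducible.*

Let $B_j$ retain the entries $b_{jl}=b_{lj}$, $l\ge j$, of $B$ and be zero elsewhere. Then $\sum_jB_j=B$, and $B_j$ is the matrix of the $j$th local potential of [1]. With $K_i=\sum_jQ_{ji}B_j$, node $i$ adapts according to
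$$\psi_i[k]=\theta_i[k-1]+\mu G_i[k],\qquad G_i[k]=U[k]^TK_i\big(x[k]-U[k]\theta_i[k-1]\big).$$
Table 1 completes the iteration. The function $T$ acts entrywise.

**Table 1: The three strategies**

| Strategy | New estimate $\theta_i[k]$ |
|---|---|
| ATC | $\sum_jW_{ji}\psi_j[k]$ |
| ACS | $T\big(\sum_jW_{ji}\psi_j[k]\big)$ |
| ASC | $\sum_jW_{ji}T(\psi_j[k])$ |

**Assumption 3 (Thresholding).** *$T(x)=x-\mu f(x/\mu)$, where $f$ is a fixed continuous function, $f(y)=y$ near the origin, and for some $a\ge0$,*
$$f(y)=a/y+O(y^{-2})\qquad(|y|\to\infty).$$

The garrote is $T(x)=x(1-\gamma^2/x^2)_+$. With $\gamma/\mu$ fixed, it satisfies Assumption 3 with $a=(\gamma/\mu)^2$.

Let $p$ be the positive probability vector with $Wp=p$, and define
$$K=\sum_ip_iK_i,\qquad H=\sum_jK_{jj}R_{u,j},\qquad \Sigma=\sum_j(KB^{-1}K)_{jj}R_{u,j}.$$
The positive definite matrices $H$ and $\Sigma$ are the Hessian and the gradient-noise covariance of the network. The results are governed by
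$$\alpha_m=\frac{2a}{\Sigma_{mm}}.$$
For the garrote,
$$\alpha_m=\Big(\frac{\gamma}{\gamma_m}\Big)^2,\qquad \gamma_m=\mu\sqrt{\Sigma_{mm}/2}.\tag{1}$$

## III. Mean-Square Performance Analysis

Assumptions 1–3 hold throughout, and every statement applies to both ACS and ASC. Limits are taken as $\mu\to0$ with everything else fixed. A *steady state* is an invariant distribution of the Markov chain $\Theta=(\theta_1,\dots,\theta_N)$. All estimates are uniform over steady states, so uniqueness is not needed. We write $\asymp$ when a ratio stays between two positive constants.

### A. Stability and Convergence Rate

An error can always be reduced by adapting more slowly. The first theorem shows that thresholding does not work this way.

**Theorem 1 (Stability and learning curve).** *For small $\mu$ a steady state exists. In steady state, $\mathbb E\|\theta_i-\theta_0\|^q=O(\mu^{q/2})$ for every $q>0$. If ATC is run on the same data from the same fixed initial state, then*
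$$\sup_{k\ge0}\ \mathbb E\|\theta_i[k]-\theta_i^{\rm ATC}[k]\|^2\to0.$$

*Proof.* See Appendix A. ∎

### B. Behavior of the Zero Entries

Let $\pi_{i,m}$ be the steady-state probability that the thresholding step at node $i$ returns zero in entry $m$.

**Theorem 2 (Phase diagram).** *Let $m\notin S$. At every node $i$, the steady-state quantities have the following orders, in the sense of $\asymp$.*

| Regime | $\mathbb E\,\theta_{i,m}^2$ | $\pi_{i,m}$ |
|---|---|---|
| $0\le\alpha_m<1$ | $\mu$ | $\mu^{(1-\alpha_m)/2}$ |
| $\alpha_m=1$ | $\mu/\log(1/\mu)$ | $1/\log(1/\mu)$ |
| $1<\alpha_m<3$ | $\mu^{(1+\alpha_m)/2}$ | $1$ |
| $\alpha_m=3$ | $\mu^2\log(1/\mu)$ | $1$ |
| $\alpha_m>3$ | $\mu^2$ | $1$ |

*If $\alpha_m=1$ and row $m$ of $H$ vanishes off the diagonal, then*
$$\mathbb E\,\theta_{i,m}^2\sim\frac{\mu\,\Sigma_{mm}}{H_{mm}\log(1/\mu)}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** Heuristically, the network average of entry $m$, in units of $\mu$, has drift $-a/y$ and step variance $\Sigma_{mm}$. Its density is therefore about $|y|^{-\alpha_m}$ up to the scale $\mu^{-1/2}$, where the LMS restoring force takes over. This power law becomes integrable beyond $\alpha_m=1$ and has a finite second moment beyond $\alpha_m=3$.

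### C. Mean-Square Performance

We use the excess error $\mathbb E\|\theta_i-\theta_0\|_H^2$ and the mean-square deviation $\mathrm{MSD}_i=\mathbb E\|\theta_i-\theta_0\|^2$. The *oracle* is ATC run only on the entries in $S$.

**Theorem 3 (Oracle performance).** *At every node,*
$$\frac1\mu\,\mathbb E\|\theta_i-\theta_0\|_H^2\to\frac12\sum_{m\in S}\Sigma_{mm}+\frac12\sum_{m\notin S}(\Sigma_{mm}-2a)_+.\tag{2}$$
*This limit equals that of the oracle if and only if $\alpha_m\ge1$ for all $m\notin S$. In that case*
$$\mathrm{MSD}_i/\mu\to\tfrac12\operatorname{Tr}(H_{SS}^{-1}\Sigma_{SS}),$$
*which is again the oracle value.*

*Proof.* See Appendix C. ∎

**Remark 2.** The choice $\gamma=\max_{1\le m\le M}\gamma_m$ gives oracle performance at every fixed $\theta_0$. It requires no knowledge of the number or size of the nonzero entries, and it contains no factor $\log M$ or $\log(1/\mu)$.

**Remark 3.** The order of the steps changes neither the critical threshold, nor the limit (2), nor any order in Theorem 2. In this regime, the advantage of ACS suggested in [1] is at most a constant factor in $\pi_{i,m}$, and it is of lower order in the excess error. The communication saving of ASC also has a threshold: for $\gamma\le\gamma_m$, a zero entry is transmitted with probability tending to one.

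**Remark 4.** Only the tail of the rule enters the results, and the width of its dead zone does not. The $\ell_0$ rule of [1], with both breakpoints proportional to $\mu$, has $a=0$. It then gives no first-order gain, however large the constants of proportionality are.

## IV. Example

Let $W$ be doubly stochastic and $R_{u,i}=\sigma_{u,i}^2I$. Put $\mathcal I=\sum_ib_{ii}\sigma_{u,i}^2$. Then $K=B/N$, $H=(\mathcal I/N)I$ and $\Sigma=H/N$. All entries share one critical threshold $\gamma_*$, and (2) becomes
$$\mathrm{MSD}_i=\frac{\mu}{2N}\Big[|S|+(M-|S|)\Big(1-\frac{\gamma^2}{\gamma_*^2}\Big)_+\Big]+o(\mu),\qquad \gamma_*=\frac\mu N\sqrt{\frac{\mathcal I}{2}}.$$
At a prescribed convergence rate $\lambda=\mu\mathcal I/N$, we have $\gamma_*=\lambda/\sqrt{2\mathcal I}$. More correlated noise can thus lower the threshold needed.

For instance, take a dependency tree with equal noise variances, equal regressor powers, and correlation $r$ on every edge. Relative to independent noise, $\mathcal I$ is multiplied by
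$$\frac{1+(1-2/N)r^2}{1-r^2}.$$
For $N=20$ and $r=0.9$ this factor is $9.1$, so $\gamma_*$ is about three times smaller. With $M=50$ and $|S|=6$, reaching $\gamma_*$ lowers the first-order MSD by $9.2$ dB relative to ATC.

## V. Conclusions

Garrote diffusion LMS attains oracle performance exactly from the thresholds (1) onward, with either order of the steps and with the limiting learning curve of ATC. Between $\gamma_m$ and $\sqrt3\,\gamma_m$, the error of a zero entry follows a power of the step-size whose exponent varies continuously with the threshold.

The results are asymptotic in $\mu$ for fixed $N$, $M$ and $\theta_0$. As with batch oracle properties [16], they should not be read as uniform over very small nonzero entries. The constants in the regime $\alpha_m>1$, which may distinguish ACS from ASC, remain to be determined.

## Appendix A: Proof of Theorem 1

Positive constants $c,C$ do not depend on $\mu$ or on the state. They may depend on the exponents in use, as may the bound on $\mu$. We write $\langle y\rangle=\sqrt{1+y^2}$ and $\|\cdot\|_q$ for the $L^q$ norm.

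For a function $V$ of the state, $V^+$ is its next value and $\Delta V=V^+-V$. Its drift is $\mathcal LV=\mathbb E_\Theta\Delta V$, where $\mathbb E_\Theta$ conditions on the present state. In steady state, $\mathbb E\mathcal LV=0$.

Taylor remainders are bounded with the following fact: two numbers in $[1,\infty)$ that differ by at most $b$ have ratio at most $1+b$. This appendix does not use the dead zone, so it also covers ATC, for which $f=0$.

### A. One-Step Relations

Following [17], we separate the network average from the disagreement. Set
$$\bar\theta=\sum_ip_i\theta_i,\qquad e=\bar\theta-\theta_0,\qquad d^2=\mu^{-2}\sum_ip_i\|\theta_i-\bar\theta\|^2,\qquad \mathcal E=\max_i\|\theta_i-\theta_0\|.$$
Let $(U,v)$ be the next data and $\eta=1+\|U\|^2+\|v\|^2$. Let $\mu z_i$ be the input of $T$ at node $i$, and put $\bar G=\sum_ip_iG_i$ and $\bar f=\sum_ip_if(z_i)$.

By Jensen's inequality, combination does not increase $d$. By Assumption 2, equality forces consensus, so compactness gives a contraction factor $\omega<1$. Since $f$ is bounded, both strategies satisfy
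$$e^+=e+\mu(\bar G-\bar f),\qquad d^+\le\omega d+C\big(1+\max_i\|G_i\|\big),\qquad \|G_i\|\le C\eta(1+\mathcal E).\tag{3}$$
Assumption 1 gives
$$\mathbb E_\Theta\bar G=-He+O(\mu d),\qquad \mathbb E_\Theta\bar G\bar G^T=\Sigma+O(\mathcal E^2).\tag{4}$$

Fix an entry $m$, and let $y=\bar\theta_m/\mu$ and $D=d+\eta(1+\mathcal E)$. Then $|z_{i,m}-y|\le CD$. The function $f_0(y)=ay/\langle y\rangle^2$ satisfies $|f(z)-f_0(z)|\le C\langle z\rangle^{-2}$ and $|f_0(z)-f_0(y)|\le a|z-y|/(\langle y\rangle\langle z\rangle)$. Hence
$$|\bar f_m|\le C\min\Big(1,\frac D{\langle y\rangle}\Big),\qquad \bar f_m=\frac{ay}{\langle y\rangle^2}+O\Big(\frac{D^2}{\langle y\rangle^2}\Big).\tag{5}$$

We also need *large steps*. For each $R$ and each sufficiently large $t$, there is an event of positive probability, depending only on $(U,v)$, on which
$$\bar G_m\ge t,\qquad \max_i\|G_i\|\le Ct\qquad\text{whenever }\mathcal E\le R.\tag{6}$$
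Here $C$ does not depend on $R$ or $t$. To see this, let $U_m$ be column $m$ of $U$, so that $\bar G_m=(KU_m)^Tv+O(\|U\|^2R)$. Require $\|U\|\le C$ and $\|KU_m\|\ge c$, and require $v$ to lie within distance one of $(2t/c)KU_m/\|KU_m\|$. The same construction works in the negative direction.

### B. Preliminary Bounds

Call an event *negligible* if its probability is $O(\mu^j)$ for every $j$.

**Lemma 1.** *There is a constant $R_0$ with the following properties. From a deterministic initial state, $\sup_k\|\mathcal E[k]\|_q\le C(1+\mathcal E[0])$. The event $\{\mathcal E[k]>\mathcal E[0]+R_0\}$ is negligible, uniformly in $k$ and for bounded $\mathcal E[0]$. Steady states exist, and in each of them $\|\mathcal E\|_q+\|d\|_q\le C$ and $\{\mathcal E>R_0\}$ is negligible.*

*Proof.* The matrices $\mathbb E\,U^TK_iU=\sum_jQ_{ji}b_{jj}R_{u,j}$ are positive definite. So the mean ATC recursion contracts $\mathcal E$ by a factor $1-c\mu$. Thresholding adds an input of size at most $C\mu$. The remaining input is a martingale difference of size at most $C\mu\eta(1+\mathcal E)$. Unrolling the recursion and applying the Burkholder and Minkowski inequalities gives, for $q\ge2$,
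$$\mathcal E[k]\le(1-c\mu)^k\mathcal E[0]+R_1+Z[k],$$
$$\|Z[k]\|_q^2\le C\mu^2\sum_{j<k}(1-c\mu)^{k-1-j}\big(1+\|\mathcal E[j]\|_q\big)^2,$$
where $R_1$ does not depend on $q$.

For small $\mu$, induction gives the first claim and $\|Z[k]\|_q\le C\sqrt\mu(1+\mathcal E[0])$. Markov's inequality gives the second claim with $R_0=R_1+1$. Taking upper limits yields
$$\limsup_k\|(\mathcal E[k]-R_1)_+\|_q\le C\sqrt\mu,$$
with $C$ independent of the initial state.

The chain is Feller and its laws are tight, so it has an invariant law by the Krylov–Bogoliubov theorem. Truncation and Fatou's lemma transfer the last bound to every invariant law. Finally, $\|d\|_q\le\omega\|d\|_q+C$ by (3). ∎

Let $n=\lceil\mu^{-1/2}\rceil$ and $\tau=n\mu$, and define $\Xi$ by
$$e[n]=(I-\tau H)e[0]+\tau\Xi.\tag{7}$$

**Lemma 2 (No trapping).** *From a deterministic initial state, $\|\Xi\|_q\le C(1+\mathcal E[0])$. For every $R$, $\mathbb E\|\Xi\|\to0$ uniformly over $\mathcal E[0]\le R$.*

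*Proof.* The first claim follows from (3) and Lemma 1. For the second, fix $m$, put $F=-(He[0])_m$, and write
$$y_{k+1}-y_k=F+r_k+\xi_{k+1}-\bar f_m[k+1].$$
Here $F+r_k$ is the conditional mean of $\bar G_m[k+1]$, and $\xi$ is a martingale difference with bounded moments.

The first $k_0=\lceil C\log(1/\mu)\rceil$ steps contribute $o(1)$ to $\Xi_m$. For $k_0\le k\le n$, (3) and (4) give $\|d[k]\|_2\le C$ and $\|r_k\|_2\le C\sqrt\mu$. It therefore suffices to show that the average of $\bar f_m$ over these steps tends to zero in $L^1$. Fix $\epsilon>0$ and $L\ge1$. By (5), the steps with $|y_k|>L$ contribute at most $C/L$, even in absolute value.

*Case $|F|\le\epsilon$.* Between the first and last visits to $[-L,L]$, the net displacement is at most $2L$. The sum of $\bar f_m$ over that interval is therefore at most
$$2L+n\epsilon+\sum_k|r_k|+2\max_j\Big|\sum_{k\le j}\xi_k\Big|$$
in absolute value. By Doob's inequality, this has mean $n(\epsilon+o(1))$.

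*Case $F>\epsilon$* (the case $F<-\epsilon$ is symmetric). With probability $1-o(1)$ at each step, $\mathcal E\le R+R_0$ and $|r_k|\le\epsilon/2$. Consider such a state, and let $Y=y-Ad$. Choose $A$ small and then $L_1\ge L$ large. For $Y>L_1$, (3) and (5) give $\Delta Y\ge\bar G_m-CA\eta$. This lower bound has mean at least $\epsilon/4$ and bounded moments.

Let $\phi(Y)=1/L_1-1/Y$ for $Y>L_1$, and $\phi=0$ otherwise. This function is non-decreasing. For $Y>L_1$ and every real $h$,
$$\phi(Y+h)-\phi(Y)\ge\frac h{Y^2}-\frac{8(h^2+|h|^3)}{Y^3},$$
as one checks separately for $h\ge-Y/2$ and $h<-Y/2$. Thus $\mathcal L\phi\ge0$ for $Y>L_1$ when $L_1$ is large. The same is trivially true for $Y\le L_1$.

If $|y|\le L$ and $d\le L$, then $\phi=0$. Since $A$ is small, a large step (6) gives $Y^+\ge2L_1$, so $\mathcal L\phi\ge c>0$ there. Sum over $k$ and use $0\le\phi\le1$. The expected fraction of steps with $|y_k|\le L$ and $d[k]\le L$ is then $o(1)$. Also $\mathbb P(d[k]>L)\le C/L$.

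In both cases the upper limit is at most $\epsilon+C/L$, and $\epsilon$ and $L$ are arbitrary. ∎

### C. Completion of the Proof

Let $h_k=\mathbb E\|e[k]-e^{\rm ATC}[k]\|$. Lemmas 1 and 2 give $h_{k+n}\le(1-c\tau)h_k+o(\tau)$ uniformly in $k$. Since $h_k=O(\tau)$ for $k\le n$, it follows that $\sup_kh_k\to0$. In both algorithms, the deviations from the average equal the initial deviations propagated by $W^T$, up to $O(\mu)$ in $L^2$. Bounded fourth moments now give the learning-curve claim.

From here on we work in steady state. Every quantity that we average is polynomially bounded in $1/\mu$, $\mathcal E$ and $\eta$. By Cauchy–Schwarz, negligible events thus contribute $O(\mu^j)$ for every $j$, and we discard them.

Fix $\epsilon>0$ and $q\ge3$, and let $u=(\|e\|-\epsilon)_+$. On $\{\mathcal E\le R_0\}$, Taylor's formula, (7) and Lemma 2 bound the $n$-step drift of $u^q$ by
$$-c\tau u^{q-1}+C\tau^2u^{q-2}+C\tau^q\le-\tfrac c2\tau u^{q-1}+C\tau^q.$$
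Hence $\mathbb Eu^{q-1}=O(\tau^{q-1})$ for every $q$. Since $\mathcal E\le\|e\|+C\mu d$, the event $\{\mathcal E>\epsilon\}$ is negligible for every $\epsilon>0$.

We may therefore assume that $\mathcal E\le1$, that $d\le\mu^{-1/100}$, and that $|\bar\theta_l|\ge|\theta_{0,l}|/2$ for $l\in S$. Define
$$X=e/\sqrt\mu,\qquad \rho^2=1+\|X\|^2+\mu d^2.$$
By (5), $|\bar f_l|\le C\mu(d+\eta)$ for $l\in S$, and $|X_l\bar f_l|\le C\sqrt\mu(d+\eta)$ for every $l$. Using (3) and (4),
$$\Delta\rho^2=2\sqrt\mu X^T\bar G+O\big(\mu(d+\eta)^2\big),$$
$$\mathcal L\rho^2\le\mu\big(-2X^THX+C(1+d)-cd^2\big)\le\mu(C-c\rho^2).$$
Since $2\rho\Delta\rho=\Delta\rho^2-(\Delta\rho)^2$, we obtain
$$|\Delta\rho|\le C\sqrt\mu\,\eta^2,\qquad \Delta\rho=\frac{\sqrt\mu X^T\bar G}{\rho}+O\Big(\frac{\mu(1+d^2)\eta^4}{\rho}\Big),\qquad \mathcal L\rho\le\frac{C\mu}\rho.\tag{8}$$
For $q>0$, Taylor's formula then gives
$$\mathcal L\rho^q\le\mu(C-c\rho^q),\qquad |\mathcal L\rho^q|\le C\mu(1+d^2)\rho^q,\qquad |\Delta\rho^q|\le C\sqrt\mu\,\eta^C\rho^{q-1}.\tag{9}$$
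Thus $\mathbb E\rho^q\le C$. Since $\mathcal E^2\le C\mu\rho^2$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Fix $m\notin S$, and write $\alpha=\alpha_m$ and $\sigma^2=\Sigma_{mm}$. Set
$$w=\langle y\rangle,\qquad \chi=\sqrt\mu\,w\le\rho,\qquad J=X_m(HX)_m,$$
so that $|J|\le C\chi\rho$. Pointwise estimates are made on $\{d+\rho\le\mu^{-1/100}\}$, whose complement is negligible. On this event $w\le\mu^{-0.51}$. For real $s$ and $q\ge0$, define
$$\mathcal M(s,q)=\mathbb E[w^s\rho^q],\qquad \ell(q)=\mathcal M(\alpha-\tfrac54,q),\qquad \mathcal N(q)=\sqrt\mu\,\mathcal M(\alpha,q),$$
and $\mathcal M(s)=\mathcal M(s,0)$. Each of these is bounded below by a power of $\mu$, so it absorbs negligible terms. The symbol $q'$ denotes a sufficiently large exponent that does not depend on $\mu$.

### A. Moment Identities

We have $\Delta w=(y/w)(\bar G_m-\bar f_m)+O(\eta^Cw^{-3})$ and $|\Delta w|\le C\eta$. Use (4) and (5), together with $\mu\le w^{-3/2}$ and $\mathcal E^2\le C/w$. This gives
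$$\mathcal Lw=-\frac{a+J}{w}+O\Big(\frac{1+d^2}{w^{3/2}}\Big),\qquad \mathbb E_\Theta(\Delta w)^2=\sigma^2+O\Big(\frac{1+d}w\Big).\tag{10}$$
Consequently, if $|\varphi^{(j)}(w)|\le Cw^{r-j}$ on $[1,\infty)$ for $j=1,2,3$, then
$$\mathcal L\varphi(w)=\frac{\sigma^2}2\varphi''-\frac{a+J}{w}\varphi'+O\big((1+d^2)w^{r-5/2}\big).\tag{11}$$
The next lemma removes the disagreement from such remainders.

**Lemma 3.** *For large $L$, the function $\Gamma=d^2(L+w)^s\rho^q$ satisfies $\mathcal L\Gamma\le w^s\rho^q(C-cd^2)$. Hence $\mathbb E[d^2w^s\rho^q]\le C\mathcal M(s,q)$.*

*Proof.* By (3), $(d^+)^2\le\omega_1d^2+C\eta^2$ for some $\omega_1<1$. In one step, the other two factors of $\Gamma$ grow by a factor of at most $(1+C\eta/L)^{|s|}(1+C\sqrt\mu\,\eta^2)^q$. The mean of this factor is below $1/\omega_1$ for large $L$ and small $\mu$. ∎

Averaging (11) for $\varphi=w^{s+2}$, $s>-2$, gives
$$\tfrac{\sigma^2}2(s+1-\alpha)\mathcal M(s)=\mathbb E[Jw^s]+O\big(\mathcal M(s-\tfrac12)\big).\tag{12}$$
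For $\varphi=w^{1+\alpha}\log w$, with $r=\alpha+\frac54$, it gives
$$\tfrac{\sigma^2}2(1+\alpha)\mathcal M(\alpha-1)=\mathbb E\big[Jw^{\alpha-1}\big(1+(1+\alpha)\log w\big)\big]+O(\ell(0)).\tag{13}$$

### B. Return to Zero

For colored regressors, $J$ has no fixed sign, because errors in the other entries can push entry $m$ away from zero. We handle this by testing with functions of $t=\chi\rho$.

**Lemma 4.** *For $0<r\le1+\alpha$ and $q\ge0$,*
$$\sqrt\mu\,\mathcal M(r-1,q)+(1+\alpha-r)\mathcal M(r-2,q)\le C\mathcal M(r-\tfrac52,q').$$

*Proof.* We have $\Delta t=\sqrt\mu(\rho\Delta w+w\Delta\rho+\Delta w\Delta\rho)$ and $\sqrt\mu\rho=t/w$. From (8), (10) and $|J|\le Ct$,
$$|\Delta t|\le\frac{C\eta^3t}{w},\qquad \mathcal Lt\le\mu\rho^2\Big[-\frac at+C+\frac{C(1+d^2)}{t\sqrt w}\Big].$$

Let $\nu=\operatorname{sign}(y)\mathbf 1_m+\chi X/\rho^2$, where $\mathbf 1_m$ is the $m$th unit vector and $\operatorname{sign}(0)=1$. By (5) and (8),
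$$\Delta t=\sqrt\mu\rho\big[\nu^T\bar G+O\big((1+d^2)\eta^C/w\big)\big].$$
The bracket and $\nu^T\bar G$ are both $O(\eta^3)$, so
$$\mathbb E_\Theta(\Delta t)^2=\mu\rho^2\big[\varsigma+O\big((1+d^2)/w\big)\big],\qquad \varsigma=\nu^T\Sigma\nu.$$
Since $X_m$ has the sign of $y$, we have $|\nu_m|\ge1$ and hence $\varsigma\ge c$. Also $|\varsigma-\sigma^2|\le C\min(1,t)$.

Let $\Phi(t)=\int_0^tu^{r-1}e^{-Au}du$ and $b=\sigma^2(1+\alpha-r)/2\ge0$. For large $A$,
$$\frac\varsigma2\Phi''+\Big(C-\frac at\Big)\Phi'=\Phi'\Big[\frac{\varsigma(r-1)-2a}{2t}-\frac{A\varsigma}2+C\Big]\le-\Phi'\Big(1+\frac bt\Big).$$
As $\Phi'>0$ and $|\Phi^{(j)}|\le Ct^{r-j}$ for $j=1,2,3$, Taylor's formula yields
$$\mathcal L\Phi\le-\mu\rho^2\Phi'(1+b/t)+C(1+d^2)t^rw^{-5/2}.$$

Now take $V=(A_1+\rho^{q_1})\Phi(t)$ with $q_1>0$. By (9), the other two terms in the product rule satisfy
$$\Phi\mathcal L\rho^{q_1}+\mathbb E_\Theta[\Delta\Phi\,\Delta\rho^{q_1}]\le\mu\Phi(C-c\rho^{q_1})+C\mu\rho^{q_1}\Phi'+C\rho^{q_1}t^rw^{-3}.$$
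For large $\rho$, the positive terms $C\mu\Phi$ and $C\mu\rho^{q_1}\Phi'$ are absorbed by $-c\mu\rho^{q_1}\Phi$ and $-\mu\rho^{q_1+2}\Phi'$. For bounded $\rho$, the variable $t\le\rho^2$ is bounded and $\Phi\le C\Phi'$, so a large $A_1$ absorbs them. Therefore
$$\mathcal LV\le-c\mu\rho^{q_1}\big[\Phi+\Phi'(1+b/t)\big]+C(1+d^2)\rho^{q_1}t^rw^{-5/2}.$$
The bracket is at least $c(t^{r-1}+bt^{r-2})(1+t)^{-r}$, and $1+t\le2\rho^2$. Take expectations, divide by $\mu^{r/2}$, apply Lemma 3, and choose $q_1\ge q+r+2$. ∎

### C. Escape from Zero

**Lemma 5.** *For $q\ge0$,*
$$\ell(q)\le C\mathcal N(q+1),\qquad \ell(q)\log(1/\mu)\le C\big[\mathcal M(\alpha-1,q)+\mathcal N(q+4)\big].$$

*Proof.* Let $\beta=0$ or $\beta=2/\log(1/\mu)$. With $L$ as in Lemma 3, set
$$\varphi=w^{1+\alpha}(1-\beta\log w)-w^{\alpha+3/4},$$
$$\Psi=\varphi-Ad^2(L+w)^{\alpha-11/8}-w_0^{1+\alpha},\qquad \hat\Psi=\max(\Psi,0).$$
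Put $g=|1-\beta\log w|+\beta+w^{-1/4}$, so that $|\varphi'|\le Cw^\alpha g$. Put $\mathcal D=Cw^{\alpha-1}(\beta+\chi\rho g)$.

Apply (11) with $r=\alpha+\frac98$, which is valid uniformly in $\beta$. Choose $A$ so that Lemma 3 cancels the $d^2$ part of the remainder. Then
$$\mathcal L\Psi\ge cw^{\alpha-5/4}-Cw^{\alpha-11/8}-\mathcal D.$$
Choose $w_0$ so that the second term is at most half the first for $w>w_0$. We claim that, for each fixed $d_0$,
$$\mathcal L\hat\Psi\ge cw^{\alpha-5/4}\,1\{d\le d_0\}-\mathcal D.\tag{14}$$

If $\Psi>0$, then $w>w_0$ and $\mathcal L\hat\Psi\ge\mathcal L\Psi$, which gives (14). If $\Psi\le0$, then $\mathcal L\hat\Psi\ge0$, so only $d\le d_0$ needs attention. There are two cases.

- If $\beta\log w>\frac12$, then $w>\mu^{-1/4}$ and $w^{\alpha-5/4}\le\mathcal D$.
- Otherwise, $\Psi\le0$ forces $w$ to be bounded. A large step (6) of fixed size $t$ gives $w^+\asymp t$ and $d^+\le Ct$. For small $\mu$, this yields $\Psi^+\ge ct^{1+\alpha}-Ct^{\alpha+3/4}-w_0^{1+\alpha}\ge1$. Hence $\mathcal L\hat\Psi\ge c$.

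This proves (14). By Lemma 3, we can choose $d_0$ so that $\{d\le d_0\}$ carries at least half of $\ell(q)$.

Next, $\hat\Psi\le w^{1+\alpha}g$ and $|\Delta\hat\Psi|\le C\eta^C(1+d^2)w^\alpha g$. Using (9) and (14) in the identity $\mathbb E\mathcal L(\rho^q\hat\Psi)=0$ gives
$$\ell(q)\le C\beta\mathcal M(\alpha-1,q)+C\,\mathbb E\big[(1+d^2)w^{\alpha-1}\chi g\,\rho^{q+1}\big].$$
For $\beta=0$ we have $g\le2$. For $\beta>0$ we have $1-\beta\log w=-\beta\log\chi$ and $w^{-1/4}=\mu^{1/8}\chi^{-1/4}$, so
$$\chi g\le C\beta\chi^{1/2}\rho\le C\beta(\rho^{-1}+\chi\rho^3).$$
Lemma 3 now gives both claims. ∎

### D. Orders of the Moments

For $s\le0$, $\mathcal M(s,q)\le C$. Lemma 4 with $r=s+2$, applied inductively in steps of one half, extends this bound to all $s<\alpha-1$. With $r=1+\alpha$ it gives
$$\mathcal N(q)\le C\mathcal M(\alpha-\tfrac32,q')\le C\ell(q').\tag{15}$$
For $s>\alpha-1$, use $w\le\rho/\sqrt\mu$ and $w^{s-1/2}\le\epsilon w^s+C_\epsilon w^{\alpha-5/4}$ in (12). Together with (15) and (13), this gives
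$$\mathcal M(s)\le C\mu^{-(s+1-\alpha)/2}\ell(q'),\qquad \mathcal M(\alpha-1)\le C\log(1/\mu)\,\ell(q').\tag{16}$$

Let $\pi_\mu$ be $\mu^{(1-\alpha)/2}$, $1/\log(1/\mu)$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. We claim that for all $q\ge0$,
$$\ell(q)\asymp\mathcal N(q)\asymp\mathcal M(\alpha-\tfrac32,q)\asymp\pi_\mu.\tag{17}$$

*Upper bounds.* For $\alpha\le1$ we have $\mathcal N(q)\le\mu^{(1-\alpha)/2}\mathbb E\rho^{q+\alpha}$. Then $\ell(q)\le C\pi_\mu$ follows from the first part of Lemma 5 if $\alpha<1$, and from the second part if $\alpha=1$. For $\alpha>1$ it follows from $\alpha-\frac54<\alpha-1$. The other two upper bounds follow from (15).

*Lower bounds.* We use $\mathcal M(0)=1$. For $\alpha\le1$, (16) gives $\ell(q')\ge c\pi_\mu$. For $\alpha>1$, Lemma 4 with $r=2$ gives $1\le C\mathcal M(-\frac12,q')\le C\ell(q')$. By Lemma 5 and (15), the other two quantities are also at least $c\pi_\mu$ for some exponent $q'$. The inequality $\mathcal M(s,q')^2\le\mathcal M(s,0)\mathcal M(s,2q')$ and the upper bounds transfer these estimates to $q=0$, and hence to every $q$. This proves (17).

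The function $s\mapsto\mu^{(s+1-\alpha)/2}\mathcal M(s)/\pi_\mu$ is log-convex. It is bounded above at each $s>\alpha-1$ by (16), and bounded below at the interior point $s=\alpha$ by (17). It is therefore bounded below at each $s>\alpha-1$. In particular,
$$\mathcal M(2)\asymp\mu^{-(3-\alpha)/2}\pi_\mu\qquad(\alpha<3).$$
For $\alpha=3$, (16) and the second part of Lemma 5 give $\mathcal M(2)\asymp\log(1/\mu)$. For $\alpha>3$, $\mathcal M(2)\le C$.

### E. Individual Nodes

Since $\theta_{i,m}/\mu=y+O(d)$ and $\|d\|_2\le C$, we have $\mathbb E\theta_{i,m}^2\sim\mu^2\mathcal M(2)$ for $\alpha\le3$. For $\alpha>3$ we have $\mathbb E\theta_{i,m}^2=O(\mu^2)$.

For the matching lower bound, put $\tilde K_i=\sum_jW_{ji}K_j$. Both $K_i$ and $\tilde K_i$ have a positive $(i,i)$ entry, so $K_iU_m$ and $\tilde K_iU_m$ are each nonzero with positive probability. Given the state and $U$, the variable $\theta_{i,m}^+/\mu$ is a constant, plus the Gaussian $(\tilde K_iU_m)^Tv$, plus a bounded term. Whatever the constant, its magnitude exceeds one with probability at least $c$. Hence $\mathbb E\theta_{i,m}^2\ge c\mu^2$.

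A zero output of $T$ requires $|z_{i,m}|\le\sup|f|$, and so $w\le C(d+\eta)$. By Lemma 3,
$$\pi_{i,m}\le C\mathcal M(-2)\le C\ell(0)\le C\pi_\mu.$$
Conversely, the part of $\mathcal M(\alpha-\frac32)$ coming from $\{w>L\}\cup\{d>L\}$ is at most $C(L^{-1/4}+L^{-2})\pi_\mu$. By (17), $\mathbb P(w\le L,\,d\le L)\ge c\pi_\mu$ for a large fixed $L$.

From such a state, $z_{i,m}$ is Gaussian given $U$. Its noise term is $(K_iU_m)^Tv$ for ASC and $(\tilde K_iU_m)^Tv$ for ACS. On a fixed set of $U$ of positive probability, its mean is bounded and its variance lies between two positive constants. It then falls in the dead zone with probability at least $c$. Thus $\pi_{i,m}\asymp\pi_\mu$.

Finally, let $\alpha=1$ and $J=H_{mm}X_m^2$. Substitute $2\log w=\log(1/\mu)+2\log\chi$ in (13). Since $X_m^2(1+2|\log\chi|)\le C\chi\rho^2$, we get
$$\sigma^2=H_{mm}\log(1/\mu)\,\mathbb EX_m^2+O\big(\mathcal N(2)+\ell(0)\big).$$
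The remainder tends to zero by (17), which gives the stated constant. ∎

## Appendix C: Proof of Theorem 3

For $l\in S$ we have $\bar f_l=O(\mu(d+\eta))$. By (3) and (4), stationarity of $X_lX_{l'}$ gives
$$\mathbb E\big[X_l(HX)_{l'}+X_{l'}(HX)_l\big]\to\Sigma_{ll'}\qquad(l,l'\in S).\tag{18}$$

Let $m\notin S$. If $\alpha_m<1$, then $\mathcal M(-\frac12)\le\epsilon+C_\epsilon\ell(0)$ for every $\epsilon>0$, and $\ell(0)\to0$. So (12) with $s=0$ gives
$$\mathbb E[X_m(HX)_m]\to\tfrac12(\Sigma_{mm}-2a).$$
If $\alpha_m\ge1$, then $\mathbb EX_m^2\to0$ by Theorem 2, and so $\mathbb E[X_m(HX)_m]\to0$. Summing over all entries gives the limit of $\mathbb EX^THX$. This proves (2), because $\theta_i-\theta_0=\sqrt\mu X+O(\mu d)$.

If $\alpha_m\ge1$ for all $m\notin S$, the entries of $X$ outside $S$ vanish in $L^2$. By (18), $P=\mathbb EX_SX_S^T$ then satisfies
$$H_{SS}P+PH_{SS}\to\Sigma_{SS}.$$
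Multiplying by $H_{SS}^{-1}$ and taking traces gives the MSD limit.

Relation (18) also holds for the oracle, with $f=0$ and only the entries in $S$. Its two limits are therefore $\frac12\operatorname{Tr}\Sigma_{SS}$ and $\frac12\operatorname{Tr}(H_{SS}^{-1}\Sigma_{SS})$. Comparison with (2) completes the proof. ∎
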